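\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}

\title{Short Proofs on the Optimality and Non-Optimality of Gaussian
Signalling for Covert Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We revisit the problem of maximizing the mutual information in one use of
a real additive white Gaussian noise channel, subject to a bound on a
Kullback-Leibler divergence between the warden's likelihood functions
$p_0$ (silence) and $p_1$ (transmission). With the transmit power as a
free variable, Yan, Cong, Hanly, and Zhou showed that Gaussian signalling
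is optimal when $\D(p_1\|p_0)$ is bounded and is not optimal when
$\D(p_0\|p_1)$ is bounded. We prove each statement in a few lines, for
arbitrary positive noise variances at the receiver and the warden. The
first follows from two uses of the non-negativity of divergence, with no
calculus of variations, maximum-entropy theorem, or monotonicity analysis.
The second, whose original proof treats equal noise variances, follows
from a mixture of two Gaussian densities. The mixture shows more: when the
power is free, the mutual information under the $\D(p_0\|p_1)$ constraint
is unbounded, so no input is optimal. If the power is instead fixed or
capped at $P$, the same mixture shows that Gaussian signalling is optimal
under this constraint exactly when the zero-mean Gaussian input of power
$P$ satisfies it.
\end{abstract}

\section{Introduction}

Encryption conceals what a wireless device says, but the fact that it
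transmits can already reveal its location or activity. Covert
communication aims to conceal this fact as well. A transmitter (Alice)
sends information to a receiver (Bob), while a warden (Willie) tests
whether she is active. Over additive white Gaussian noise (AWGN) channels,
the number of bits that can be sent reliably and covertly grows as the
square root of the number of channel uses \cite{bash,wwz}.

Willie's error probability is governed by the total variation between his
likelihood functions $p_0$ and $p_1$. It is usually controlled through
Pinsker's inequality, by imposing either $\D(p_1\|p_0)\le 2\epsilon^2$ or
$\D(p_0\|p_1)\le 2\epsilon^2$ on the Kullback-Leibler (KL) divergence. The
main result of Yan, Cong, Hanly, and Zhou \cite{yan} is that this choice
matters. A Gaussian input maximizes the mutual information from Alice to
Bob under the first constraint \cite[Theorem~1]{yan}, and no Gaussian
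input does so under the second \cite[Theorem~3]{yan}. Both proofs in
\cite{yan} use the calculus of variations.

For the first constraint, shorter arguments are available. Wang, Wornell,
and Zheng \cite[Sec.~V-A]{wwz} bound the transmit power by applying the
Gaussian maximum-entropy theorem at Willie, and a Gaussian extremality
step of this kind remains in use in recent converses
\cite[Lemma~4]{ahmadi}. When Bob and Willie share one channel, Bouette,
Luzzi, and Wang \cite[Lemma~2]{blw} bound the output entropy by comparing
the output with a tilted noise density. These two works, \cite{wwz} and
\cite{blw}, are the closest to our first proof. The underlying device of
comparison with a member of an exponential family is classical
\cite{csiszar}, \cite[Ch.~12]{cover}.

For the second constraint, the only analytical proof we know is the
Lagrange multiplier argument of \cite{yan}, which assumes that Bob and
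Willie have the same noise variance. A skew-normal input is shown
numerically in \cite{yan} to improve on the Gaussian one, and the optimal
input is posed as an open problem in \cite{yan} and
\cite[Sec.~III-A]{survey}. Our proof uses a rare high-power component, an
idea familiar from flash signalling \cite{verdu}. A separate, operational
question is whether the two constraints give the same covert capacity. Qi
and Koch \cite{qi} recently showed that they do for noncoherent Rayleigh
fading.

All results below concern the mutual information in one use of a real AWGN
channel, with arbitrary positive noise variances and any $\epsilon>0$. Our
contributions are as follows.
\begin{itemize}
\item We prove \cite[Theorem~1]{yan}, including uniqueness of the optimal
input, by applying the inequality $\D\ge0$ once at Willie and once at Bob
(Theorem~\ref{thm1}). This shortens the already brief maximum-entropy
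proof.
\item We prove \cite[Theorem~3]{yan} by showing that, when the transmit
power is free as in \cite{yan}, the mutual information subject to
$\D(p_0\|p_1)\le2\epsilon^2$ is unbounded (Theorem~\ref{thm2}). This is
the larger simplification. It also answers the open problem as formulated
there: no optimal input exists.
\item When the power is fixed or capped, we find the exact power level
above which Gaussian signalling stops being optimal subject to
$\D(p_0\|p_1)\le2\epsilon^2$ (Theorem~\ref{thm3}). Thus the non-optimality
does not depend on access to unlimited average power.
\end{itemize}

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:10}
and~\ref{sec:01} treat the two constraints in turn, and
Section~\ref{sec:end} concludes.

\emph{Notation:} Random variables are in bold and logarithms are natural.
We write $\N(m,v)$ for the normal distribution with mean $m$ and variance
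$v$, $\varphi_v$ for the probability density function (pdf) of $\N(0,v)$,
and $h(\cdot)$ for differential entropy.

\section{System Model}\label{sec:model}

\subsection{Channel Model}

We adopt the single-use model of \cite{yan}. When Alice sends the real
symbol $\bx$, Willie and Bob respectively observe
\begin{equation}
\by=\bx+\bn_w,\qquad \bz=\bx+\bn_b,
\end{equation}
where $\bn_w\sim\N(0,\sigma_w^2)$, $\bn_b\sim\N(0,\sigma_b^2)$, and $\bx$
are independent, and $\sigma_w^2,\sigma_b^2>0$. An \emph{input} is any
distribution of $\bx$ with finite power $P_x=\E[\bx^2]$. Every input that
we construct has a pdf, so the results are unchanged if only inputs with a
pdf are admitted, as in \cite{yan}.

\subsection{Hypothesis Testing at Willie}

Willie's observation has pdf $p_0=\varphi_{\sigma_w^2}$ when Alice is
silent. When she transmits it has the pdf of $\by$, denoted $p_1$. The KL
divergence $\D(p\|q)=\int p\log(p/q)$ is non-negative, and it vanishes
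only if $p=q$ almost everywhere. For normal distributions,
\begin{multline}\label{eq:klgauss}
\D\big(\N(m_1,v_1)\,\|\,\N(m_2,v_2)\big)\\
=\frac12\left(\frac{v_1+(m_1-m_2)^2}{v_2}-1+\log\frac{v_2}{v_1}\right).
\end{multline}
The smallest sum of false positive and miss detection rates that Willie
can attain is $\xi^*=1-\frac12\|p_0-p_1\|_1$. By Pinsker's inequality
\cite{cover}, each of the two constraints $\D(p_1\|p_0)\le2\epsilon^2$ and
$\D(p_0\|p_1)\le2\epsilon^2$ implies $\xi^*\ge1-\epsilon$. We fix
$\epsilon>0$ throughout.

\subsection{Mutual Information}

Let $p_z$ be the pdf of $\bz$. Since $p_z$ is bounded and has a finite
second moment, $h(\bz)$ is finite, and so is
\begin{equation}\label{eq:mi}
I(\bx;\bz)=h(\bz)-h(\bn_b).
\end{equation}
For a Gaussian input $\N(m,v)$, this equals
\begin{equation}
C(v)\triangleq\frac12\log\left(1+\frac{v}{\sigma_b^2}\right).
\end{equation}

\section{Under the Covertness Constraint $\D(p_1\|p_0)\le2\epsilon^2$}
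\label{sec:10}

In this section, we prove \cite[Theorem~1]{yan} and then compare the proof
with the earlier ones.

\subsection{Gaussian Signalling is Optimal}

\begin{theorem}\label{thm1}
Let $P_x^\epsilon$ be the positive solution to
\begin{equation}\label{eq:peps}
\frac12\left(\frac{P_x^\epsilon}{\sigma_w^2}
+\log\frac{\sigma_w^2}{P_x^\epsilon+\sigma_w^2}\right)=2\epsilon^2 .
\end{equation}
Then $\N(0,P_x^\epsilon)$ is the unique solution to
\begin{equation}\label{eq:opt10}
\max_{p(x),\,P_x}\ I(\bx;\bz)\quad\text{s.t.}\quad
\E[\bx^2]=P_x,\ \ \D(p_1\|p_0)\le2\epsilon^2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $\bx^*\sim\N(0,P_x^\epsilon)$, and let its outputs $\by^*$ and $\bz^*$
have pdfs $q$ and $r$. Equation \eqref{eq:peps} says that
$\D(q\|p_0)=2\epsilon^2$, so $\bx^*$ is feasible. Both $\log(q/p_0)$ and
$\log(1/r)$ have the form $u\mapsto a+bu^2$ with $b>0$. Hence their means
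at the channel outputs are finite and depend on the input only through its
power, in which they are strictly increasing.

For any feasible $\bx$, at Willie we have
\begin{align}
\E\log\frac{q(\by)}{p_0(\by)}&=\D(p_1\|p_0)-\D(p_1\|q)\notag\\
&\le2\epsilon^2=\E\log\frac{q(\by^*)}{p_0(\by^*)},\label{eq:willie}
\end{align}
so $P_x\le P_x^\epsilon$. Therefore, at Bob,
\begin{equation}\label{eq:bob}
h(\bz)+\D(p_z\|r)=\E\log\frac1{r(\bz)}\le\E\log\frac1{r(\bz^*)}=h(\bz^*).
\end{equation}
By \eqref{eq:mi}, $I(\bx;\bz)\le I(\bx^*;\bz^*)$. Equality forces $p_z=r$.
Dividing by the nowhere vanishing characteristic function of $\bn_b$ then
shows that $\bx$ and $\bx^*$ have the same distribution.
\end{IEEEproof}

\subsection{Comparison with Earlier Proofs}

The proof in \cite{yan} and the maximum-entropy proof based on \cite{wwz}
share one plan. They first minimize $\D(p_1\|p_0)$ at each power $P_x$, by
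the calculus of variations in \cite{yan}, and in \cite{wwz} by writing the
divergence in terms of $h(\by)$ and applying the maximum-entropy theorem.
They then evaluate the minimum, which is a nonlinear function of $P_x$,
and analyze this function to bound $P_x$. Finally, they invoke the
capacity of the power-constrained Gaussian channel.

In \eqref{eq:willie}, the comparison density $q$ belongs to the claimed
optimizer and does not vary with the competing input. The resulting
inequality is linear in $P_x$, so this one line replaces the minimization,
the evaluation, and the analysis of the minimum. The constants $a$ and $b$
are never computed. Line \eqref{eq:bob} is the textbook proof of the
Gaussian capacity bound \cite{cover}, written out so that nothing is left
to a citation.

The proof of \cite[Lemma~2]{blw} also fixes the comparison density. It
converts the divergence into the entropy of the same output, through an
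identity for the tilted density, and so it applies when Bob and Willie
have the same noise distribution. Reading \eqref{eq:willie} as a power
bound avoids both the identity and this restriction.

The intermediate result \cite[Theorem~2]{yan} is not needed above, but it
follows from the same equality. For any pdf $p_1$ with second moment
$P_y$, taking $q=\varphi_{P_y}$ in the first line of \eqref{eq:willie}
gives $\D(p_1\|p_0)=\D(q\|p_0)+\D(p_1\|q)$, which is smallest exactly at
$p_1=q$.

\section{Under the Covertness Constraint $\D(p_0\|p_1)\le2\epsilon^2$}
\label{sec:01}

In this section, we prove a stronger form of \cite[Theorem~3]{yan} and
then consider a prescribed transmit power. By \eqref{eq:klgauss}, the
value of $\D(p_0\|p_1)$ for the input $\N(0,s)$ is
\begin{equation}\label{eq:d}
d(s)\triangleq\frac12\left[\log\left(1+\frac{s}{\sigma_w^2}\right)
-\frac{s}{s+\sigma_w^2}\right].
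\end{equation}

\subsection{Gaussian Signalling is Not Optimal}

\begin{theorem}\label{thm2}
The problem
\begin{equation}\label{eq:opt01}
\sup_{p(x),\,P_x}\ I(\bx;\bz)\quad\text{s.t.}\quad
\E[\bx^2]=P_x,\ \ \D(p_0\|p_1)\le2\epsilon^2
\end{equation}
has the value $+\infty$. In particular, no Gaussian input
$\N(m_x,\sigma_x^2)$ solves it, whatever its mean and variance, and
neither does any other input.
\end{theorem}

\begin{IEEEproof}
For $s,A>0$ and $0<t<1$, consider the input pdf
\begin{equation}\label{eq:mix}
p(x)=(1-t)\varphi_s(x)+t\,\varphi_A(x).
\end{equation}
At Willie, $p_1\ge(1-t)\varphi_{s+\sigma_w^2}$ pointwise, so
\begin{equation}\label{eq:cost}
\D(p_0\|p_1)\le d(s)+\log\frac1{1-t}.
\end{equation}
At Bob, $p_z=(1-t)\varphi_{s+\sigma_b^2}+t\,\varphi_{A+\sigma_b^2}$, so
\eqref{eq:mi} and the concavity of $u\mapsto-u\log u$ give
\begin{equation}\label{eq:gain}
I(\bx;\bz)\ge(1-t)C(s)+t\,C(A).
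\end{equation}
Fix $s,t>0$ so small that the right side of \eqref{eq:cost} is at most
$2\epsilon^2$. The input is then feasible for every $A$, while the right
side of \eqref{eq:gain} tends to infinity as $A\to\infty$. Since each
input has finite mutual information, none is optimal.
\end{IEEEproof}

The two bounds \eqref{eq:cost} and \eqref{eq:gain} are standard properties
of mixtures, and together they explain the asymmetry between the
constraints. A component of probability $t$ adds at most
$\log\frac1{1-t}$ to $\D(p_0\|p_1)$, however strong it is. By contrast,
\eqref{eq:willie} shows that $\D(p_1\|p_0)$ limits the power.

The same inputs settle the exact covertness constraint, for which
non-optimality was observed numerically in \cite[Sec.~VI]{yan}.

\begin{corollary}\label{cor1}
With the transmit power free, $I(\bx;\bz)$ is also unbounded subject to
$\xi^*\ge1-\epsilon$. Hence no input is optimal under this constraint.
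\end{corollary}

\begin{IEEEproof}
By Pinsker's inequality, every input feasible for \eqref{eq:opt01} has
$\xi^*\ge1-\epsilon$.
\end{IEEEproof}

These are statements about mutual information and are not coding theorems.
The large mutual information is carried by an event of small probability,
so there is no conflict with the square root law \cite{bash}, which
requires reliable decoding.

\subsection{Fixed or Capped Transmit Power}

The power in the proof of Theorem~\ref{thm2} grows without bound, as
\eqref{eq:opt01} permits. We now show that the mixture \eqref{eq:mix} also
beats every Gaussian input at any power that zero-mean Gaussian signalling
cannot use covertly. We have $d(0)=0$, $d(s)\to\infty$ as $s\to\infty$,
and $d'(s)=s/\big(2(s+\sigma_w^2)^2\big)>0$ for $s>0$. Hence there is a
unique $P_0>0$ with $d(P_0)=2\epsilon^2$.

\begin{theorem}\label{thm3}
Let $P>0$, and add to \eqref{eq:opt01} either the constraint $P_x=P$ or
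the constraint $P_x\le P$. If $P\le P_0$, then $\N(0,P)$ is optimal. If
$P>P_0$, then no Gaussian input is optimal.
\end{theorem}

\begin{IEEEproof}
If $P\le P_0$, then $\N(0,P)$ is feasible. It is optimal by \eqref{eq:bob}
with $P$ in place of $P_x^\epsilon$.

Now let $P>P_0$. By \eqref{eq:klgauss}, the input $\N(m,v)$ has
$\D(p_0\|p_1)=d(v)+m^2/\big(2(v+\sigma_w^2)\big)$. If it is feasible, then
$v\le P_0$ and its mutual information is at most $C(P_0)$. For $0<s<P_0$,
take \eqref{eq:mix} with
\begin{equation}
t=1-e^{d(s)-d(P_0)},\qquad A=s+\frac{P-s}{t}.
\end{equation}
This input has power exactly $P$, and it is feasible by \eqref{eq:cost}.
By \eqref{eq:gain},
\begin{equation}\label{eq:excess}
\frac{I(\bx;\bz)-C(P_0)}{t}\ge C(A)-C(s)-\frac{C(P_0)-C(s)}{t}.
\end{equation}
Let $s\uparrow P_0$. Then $t/(P_0-s)\to d'(P_0)>0$, so the last fraction
tends to the finite limit $C'(P_0)/d'(P_0)$. Meanwhile $t\to0$, so
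$A\to\infty$ and $C(A)\to\infty$. The right side of \eqref{eq:excess} is
therefore positive for $s$ close to $P_0$, which gives
$I(\bx;\bz)>C(P_0)$.
\end{IEEEproof}

The argument for \cite[Theorem~3]{yan} passes through a problem in which
the power is fixed. Theorem~\ref{thm3} shows that non-optimality in that
form needs the condition $P>P_0$. Table~\ref{tab1} collects the results.

\begin{table}[t]
\caption{Optimality of Gaussian signalling for $I(\bx;\bz)$}
\label{tab1}
\centering
\begin{tabular}{c||c|c|c}\hline
\textbf{Constraint}&\textbf{Power}&\textbf{Gaussian}&\textbf{Supremum}\\
&&\textbf{optimal}&\textbf{of $I(\bx;\bz)$}\\\hline\hline
$\D(p_1\|p_0)\le2\epsilon^2$&free&Yes&$C(P_x^\epsilon)$\\
$\D(p_0\|p_1)\le2\epsilon^2$&free&No&$+\infty$\\
$\xi^*\ge1-\epsilon$&free&No&$+\infty$\\
$\D(p_0\|p_1)\le2\epsilon^2$&$P\le P_0$&Yes&$C(P)$\\
$\D(p_0\|p_1)\le2\epsilon^2$&$P>P_0$&No&$>C(P_0)$\\\hline
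\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}

We gave short proofs of both halves of the main result of \cite{yan}, for
arbitrary positive noise variances. A bound on $\D(p_1\|p_0)$ limits the
transmit power through a single inequality, and Gaussian optimality
follows. A bound on $\D(p_0\|p_1)$ leaves the strength of a rare signal
component unrestricted, so with free power the mutual information is
unbounded. With the power fixed or capped at $P$, Gaussian signalling is
optimal under the latter constraint exactly when $P\le P_0$. We have not
determined the optimal input for $P>P_0$.

\end{document}
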